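# QUANTUM SLICED WASSERSTEIN LENGTH: CONSERVATION LAWS AND THE ISOLATION OF GAUSSIAN STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Homodyne detection turns a state of light into a family of distributions on the line, and sliced optimal transport turns these into a distance between states. Displacement and squeezing move Gaussian states through this geometry at finite speed. We ask how far a pure state must travel to get from the vacuum to a cat, and find that the length is infinite. Among paths of pure states with one photon-number moment of fixed order bounded, no path of finite length joins a Gaussian state to a non-Gaussian one. Nor can such a path join two different finite stellar ranks, or two cats of different amplitude. The obstruction is a family of conservation laws carried by the zeros of the quadrature densities. One conserved quantity is the Fisher information of the quadrature averaged over the phase. We prove that it is at least 2 for every pure state of finite energy, with equality exactly for Gaussian states. At resolution $\varepsilon$, the shortest route from the vacuum to an even cat has length of order $\sqrt{\log(1/\varepsilon)}$. Through mixed states the length is finite.

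## 1 INTRODUCTION

Preparing a state of light is a continuous process. A source starts in the vacuum and, if it stays coherent, passes through pure states until it reaches its target. Homodyne detection can follow the process through the quadrature distributions at each stage. The quantum sliced Wasserstein distance $\mathrm{QSW}_2$ of Anonymous (2026) compares these distributions, and embeds the states isometrically in a Hilbert space by their quantile functions. That work computes the line element for displaced squeezed states, and observes that linearizing the embedding requires it to be differentiable. This raises a question: which states can be reached from the vacuum along a pure-state path of finite length?

We show that, for paths with a bounded photon-number moment of sufficiently high order, the answer is exactly the Gaussian states. The proof rests on two facts about the phase-averaged Fisher information $\mathcal I$. First, the Gaussian states are its only minimizers among pure states. Second, a step of size $\delta$ between pure states changes it by $O(\delta/\sqrt{\log(1/\delta)})$. This is of smaller order than the step, so $\mathcal I$ cannot change along a path of finite length. The logarithmic rate is sharp.

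**Position relative to prior work.** Park & Slepčev (2023) characterize absolutely continuous curves in the classical sliced Wasserstein space. There, any two measures with finite second moments are joined by a path of finite length. Kajisa (2026) bounds sliced distances between pure states from below by their infidelity, and our auxiliary Lemma 2 is an estimate of that kind. The sensitivity of one-dimensional transport to zeros of the density is well known (Bobkov & Ledoux, 2019). Cerf et al. (2025) use zeros of rotated wavefunctions to detect non-Gaussianity. We show that these zeros constrain how a state can move.

For Fisher information, Hall (2000) conjectured that the position and momentum informations of a pure state have product at least 4. This holds for real wavefunctions (Sánchez-Moreno et al., 2011), but fails in general, already for spreading Gaussian packets (Plastino et al., 2015). Theorem 2 gives a sharp substitute valid for all pure states of finite energy. Its proof uses the heat flow of the Bargmann function, whose zeros and relation to squeezing are studied by Hall et al. (2023).

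## 2 PURE STATES AND HOMODYNE NODES

We consider one mode with $[\hat q,\hat p]=i$ and number operator $\hat N$. For $\psi=\sum_n c_n|n\rangle$ put $\|\psi\|_k^2=\sum_n(n+1)^k|c_n|^2$. A pure state is a unit vector up to phase, and it has finite energy if $\|\psi\|_1<\infty$. With $h_n$ the Hermite functions, define on the cylinder $\Sigma=\mathbb R\times(\mathbb R/2\pi\mathbb Z)$

$$\psi(x,\theta)=\sum_n c_ne^{-in\theta}h_n(x),\qquad F_\psi(x,\theta)=\int_{-\infty}^x|\psi(x',\theta)|^2\,dx'. \tag{1}$$

The quadrature distribution $P^\theta_\psi$ has density $|\psi(\cdot,\theta)|^2$ and distribution function $F_\psi(\cdot,\theta)$. For pure or mixed states of finite energy,

$$\mathrm{QSW}_2^2(\rho,\sigma)=\frac1{2\pi}\int_0^{2\pi}\mathcal W_2^2(P_\rho^\theta,P_\sigma^\theta)\,d\theta. \tag{2}$$

This is a metric, and the map $\Phi$ from a state to its quantile functions is an isometry into $L^2$ (Anonymous, 2026, Theorem 1).

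A *node* is a point $\xi\in\Sigma$ with $\psi(\xi)=0$, and its *level* is $F_\psi(\xi)$. It is nondegenerate if the Jacobian $J(\xi)=\operatorname{Im}(\bar\psi_x\psi_\theta)(\xi)$ is nonzero. Its *charge* is then $\operatorname{sgn}J(\xi)$, the winding number of the phase around it (Nye & Berry, 1974).

A state has stellar rank $r$ if it equals $Q(\hat a^\dagger)\omega$ with $\omega$ Gaussian and $Q$ a polynomial of degree $r$ (Chabaud et al., 2020). The cat with amplitude $\alpha>0$ and fringe phase $\phi\in[-\pi,\pi]$ is the normalization of $|\alpha\rangle+e^{i\phi}|-\alpha\rangle$. It is even when $\phi=0$.

## 3 THE LENGTH OF A PATH OF PURE STATES

The length of a $\mathrm{QSW}_2$-continuous path is the supremum of $\sum_i\mathrm{QSW}_2(\psi_{t_i},\psi_{t_{i+1}})$ over partitions. It equals the length of the image under $\Phi$. Let $\mathcal P_K$ be the set of pure states with $\|\psi\|_{120}\le K$, and call a path *moment-bounded* if it stays in some $\mathcal P_K$. The order 120 is not optimized. We assume no differentiability in $t$.

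**Theorem 1** (Paths of finite length)**.** *Let $(\psi_t)_{0\le t\le1}$ be a moment-bounded path of pure states of finite length.*

*(a) If $\psi_0$ is Gaussian, then every $\psi_t$ is Gaussian. Conversely, any two Gaussian pure states are joined by such a path.*

*(b) If $\psi_0$ and $\psi_1$ have finite stellar rank, their ranks are equal.*

*(c) If $\psi_0$ and $\psi_1$ are cats, they have the same $\alpha$ and the same $|\phi|$.*

For example, the Kerr evolution $e^{-it\hat N(\hat N-1)}$ preserves all photon-number moments and immediately makes a nonvacuum coherent state non-Gaussian. That path therefore has infinite length on $[0,T]$ for every $T>0$.

The divergence is slow. Let $\Lambda_\varepsilon^K(\psi)$ be the infimum of the total length of finite chains in $\mathcal P_K$ that lead from the vacuum to $\psi$ in steps of size at most $\varepsilon$.

**Proposition 1** (Rate of divergence)**.** *For $\psi\in\mathcal P_K$ and $0<\varepsilon\le1/2$,*

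$$\Lambda_\varepsilon^K(\psi)\ \ge\ c_K\,\big(\mathcal I(\psi)-2\big)\sqrt{\log(1/\varepsilon)}, \tag{3}$$

*where $c_K>0$ and $\mathcal I$ is defined in Eq. (4). For the even cat of amplitude $\alpha$, and $K$ large enough in terms of $\alpha$, we also have $\Lambda^K_\varepsilon\le C_\alpha\sqrt{\log(1/\varepsilon)}$.*

**Proposition 2** (Finite length through loss)**.** *Increasing pure loss joins any state of mean photon number $\bar n$ to the vacuum by a path of length at most $\frac\pi2\sqrt{\bar n+1/2}$.*

The obstruction in Theorem 1 thus comes from requiring purity along the whole path.

## 4 FISHER INFORMATION OF THE SLICES

The Fisher information of a density $p$ under translation is $4\int(\partial_x\sqrt p)^2dx$. Its phase average is

$$\mathcal I(\psi)=\frac2\pi\int_\Sigma(\partial_x|\psi|)^2\,dx\,d\theta. \tag{4}$$

To bound it, let $P(z)=\sum_nc_nz^n/\sqrt{n!}$ be the Bargmann function. For $w$ in the unit disc $\mathbb D$ put

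$$B(w,z)=e^{-w\partial_z^2/2}P(z),\qquad m_w(z)=\frac{1}{\pi\sqrt{1-|w|^2}}\exp\Big(-\frac{|z|^2-\operatorname{Re}(\bar wz^2)}{1-|w|^2}\Big).$$

**Theorem 2** (Phase-averaged Fisher inequality)**.** *Every pure state of finite energy satisfies*

$$\mathcal I(\psi)\ \ge\ 2+2\int_{\mathbb D}\ \sum_{z:\,B(w,z)=0}|\partial_zB(w,z)|^2\,m_w(z)\,dA(w), \tag{5}$$

*where $dA$ is area measure. Moreover, $\mathcal I(\psi)=2$ if and only if $\psi$ is Gaussian.*

The constant in front of the integral is also sharp: for one photon, $B=z$ and both sides equal 6. Purity is needed, since the Fisher information of a thermal state tends to zero with increasing temperature.

## 5 CONSERVATION LAWS AT THE NODES

The Fisher information belongs to a larger family. Let $g\in C^1(\mathbb R)$ be real, with $g$ and $g'$ bounded, and let $G(s)=\int_0^sg$. Define

$$\mathcal J_g(\psi)=-\frac1{2\pi}\int_\Sigma g(F_\psi)\Big[\operatorname{Im}(\bar\psi\psi_\theta)+|\psi_x|^2-(\partial_x|\psi|)^2\Big]dx\,d\theta. \tag{6}$$

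For a unit vector, the first two terms in the bracket integrate to $-2\pi\langle\hat N\rangle$ and $2\pi(\langle\hat N\rangle+\frac12)$. Hence $\mathcal I=2+4\mathcal J_1$.

**Proposition 3** (Node formula)**.** *Let $\chi=\sum_{n\le M}c_n|n\rangle$, not necessarily normalized, have $c_M\ne0$ and only nondegenerate nodes. Then it has finitely many nodes $\xi_j$, and*

$$\mathcal J_g(\chi)=M\,G(\|\chi\|_0^2)+\sum_j\operatorname{sgn}J(\xi_j)\,G\big(F_\chi(\xi_j)\big). \tag{7}$$

To change the level of a node, probability must cross a point where the density vanishes. Informally, the squared speed of that motion contains the integral of $1/|\chi|^2$ over $(x,\theta)$, which diverges logarithmically at a nondegenerate node. The next theorem makes this precise, including for states with degenerate or infinitely many nodes.

**Theorem 3** (Modulus of continuity)**.** *For each $K$ and $g$ there is a constant $C$ such that all distinct $\psi,\tilde\psi\in\mathcal P_K$ satisfy*

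$$|\mathcal J_g(\psi)-\mathcal J_g(\tilde\psi)|\le\frac{C\,\delta}{\sqrt{\log(2+1/\delta)}},\qquad \delta=\mathrm{QSW}_2(\psi,\tilde\psi). \tag{8}$$

For $g=1$ and large $K$, the right side cannot be replaced by a function of smaller order as $\delta\to0$. Such a bound would contradict the upper bound in Proposition 1.

## 6 DISCUSSION AND LIMITATIONS

Eq. (8) also limits where the embedding can be linearized. Along a moment-bounded path, $\mathcal J_g(\psi_t)$ has derivative zero at every $t$ where $\Phi(\psi_t)$ is differentiable. A continuous function with zero derivative off a countable set is constant. So on every moment-bounded pure-state path from the vacuum to a non-Gaussian state, the embedding fails to be differentiable at uncountably many times.

These results concern one mode, exact distributions and pure states. They do not quantify regression errors for finite records or partially coherent cats. Theorem 2 needs only finite energy, but we do not know whether Theorem 1 holds under that weaker assumption. We also do not know whether equality of all the $\mathcal J_g$ suffices for a path of finite length to exist.

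## A PROOF OF THE FISHER INEQUALITY

**Conventions.** Write $u=e^{-i\theta}$ and $y=\sqrt2x$, and let $\gamma$ be the standard normal density. For $|w|\le1$ let $Z_w$ be a centred complex Gaussian variable with $\mathbb E|Z_w|^2=1$ and $\mathbb EZ_w^2=w$. It has density $m_w$ when $|w|<1$. On the boundary, $Z_{u^2}$ has the law of $uY$ with $Y\sim\gamma$. We have

$$\mathbb Ee^{sZ_w+t\bar Z_w}=e^{st+ws^2/2+\bar wt^2/2}.$$

This gives two facts. First, $P\mapsto B(w,Z_w)$ is an isometry from Fock space into $L^2$ (van Eijndhoven & Meyers, 1990). Second, for smooth $\Psi$ with polynomially bounded derivatives,

$$\partial_{\bar w}\,\mathbb E\Psi(w,Z_w)=\mathbb E\big[(\partial_{\bar w}+\tfrac12\partial_{\bar z}^2)\Psi\big](w,Z_w). \tag{9}$$

By the isometry and the mean value inequality, Fock truncations of $B$ converge locally uniformly on $\mathbb D\times\mathbb C$. Thus $B$ is holomorphic, $B_w=-B_{zz}/2$, and no $B(w,\cdot)$ vanishes identically.

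**Proof of Theorem 2.** Suppose first that $P$ is a polynomial. Then $f(y):=B(u^2,uy)=\psi(x,\theta)/h_0(x)$, and $y$ has density $q=|f|^2\gamma$. Integration by parts gives its Fisher information as

$$-\int q\,(\log q)''\,dy=1+2\operatorname{Re}\int\Big(\frac{\bar f}{f}f'^2-\bar ff''\Big)\gamma\,dy. \tag{10}$$

Real zeros of $f$ contribute no boundary terms, because $q(\log q)'=q'$ is continuous. By the isometry, $\int\bar ff''\gamma=u^2\langle P,P''\rangle$, which has phase average zero. Put

$$K_\epsilon(w)=\mathbb E\Big[\frac{B_z^2\,\bar B^2}{|B|^2+\epsilon}(w,Z_w)\Big].$$

The Fisher information of $x$ is twice that of $y$. By dominated convergence,

$$\mathcal I(\psi)=2+4\lim_{\epsilon\to0}\operatorname{Re}\frac1{2\pi i}\oint_{|w|=1}K_\epsilon(w)\,dw.$$

Now apply Eq. (9). The functions $B$ and $B_z$ are holomorphic, and $(\partial_{\bar w}+\frac12\partial_{\bar z}^2)\bar B=0$. Only the second derivative with respect to $\bar B$ survives, and

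$$\frac{\partial^2}{\partial\bar b^2}\,\frac{\bar b^2}{b\bar b+\epsilon}=\frac{2\epsilon^2}{(|b|^2+\epsilon)^3}.$$

Therefore

$$\partial_{\bar w}K_\epsilon(w)=\int_{\mathbb C}\frac{\epsilon^2|B_z|^4}{(|B|^2+\epsilon)^3}\,m_w(z)\,dA(z)\ \ge0. \tag{11}$$

Since $K_\epsilon$ is continuous on the closed disc, Green's theorem gives

$$\mathcal I=2+\lim_{\epsilon\to0}\frac4\pi\int_{\mathbb D}\partial_{\bar w}K_\epsilon\,dA.$$

The kernel $\epsilon^2(|b|^2+\epsilon)^{-3}$ has mass $\pi/2$ and concentrates at $b=0$. Substituting $b=B(w,z)$ shows that each simple zero contributes $\frac\pi2|B_z|^2m_w$ to the limit of Eq. (11). Multiple zeros contribute nothing to Eq. (5). Fatou's lemma proves Eq. (5) for polynomials.

For general $\psi$, take normalized Fock truncations. They converge in $L^2(\Sigma)$ together with their $x$-derivatives. We have $\partial_x|\psi|=\operatorname{Re}(\bar\psi\psi_x)/|\psi|$ off the nodes and $\psi_x=0$ almost everywhere on them, so their values of $\mathcal I$ converge to $\mathcal I(\psi)$. Each simple zero of $B(w,\cdot)$ is a limit of zeros of the truncations, by Hurwitz's theorem. Fatou's lemma again gives Eq. (5).

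A Gaussian pure state with covariance $V$ has Fisher information $1/(u_\theta^\top Vu_\theta)$, where $u_\theta=(\cos\theta,\sin\theta)$. Its average is $1/\sqrt{\det V}=2$.

Suppose $\psi$ is not Gaussian. As in Hudson (1974), $P$ has a zero, since a zero-free entire function of order at most two is the exponential of a quadratic. Among all zeros of $B$, choose $(w_0,z_0)$ with least multiplicity $k$ in $z$. By Rouché's theorem and minimality, for $w$ near $w_0$ there is exactly one nearby zero $z(w)$, of multiplicity $k$. It is holomorphic in $w$ by the argument principle. Locally, then, $B=(z-z(w))^kH$ with $H\neq0$.

If $k\ge2$, then $B_w$ vanishes at $z(w)$ to order at least $k-1$, whereas $B_{zz}$ vanishes to order exactly $k-2$. This contradicts the heat equation. Hence $k=1$, the integrand in Eq. (5) is positive near $w_0$, and $\mathcal I(\psi)>2$. □

## B PROOFS OF THE CONSERVATION STATEMENTS

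**Conventions.** Constants implicit in $\lesssim$ depend only on $K$ and $g$. Let $\Pi_m$ project onto at most $m$ photons. The bound $|h_n|\le1$, the ladder relations and Cauchy–Schwarz give

$$\|\psi\|_{C^2(\Sigma)}+\sup_\theta\int(|\psi_x|+|\psi_{xx}|)\,dx\lesssim\|\psi\|_6,\qquad \|\psi-\Pi_m\psi\|_6\le m^{-57}\|\psi\|_{120}. \tag{12}$$

The equation $i\psi_\theta=\hat N\psi$ gives

$$\partial_xF_\psi=|\psi|^2,\qquad\partial_\theta F_\psi=-\operatorname{Im}(\bar\psi\psi_x). \tag{13}$$

In particular, $\nabla F_\psi=0$ at every node.

**Proof of Proposition 3.** Off the nodes let $dS=d\arg\chi$, a closed one-form, and write $F=F_\chi$. By Eq. (13),

$$dF\wedge dS=|\chi|^2(S_\theta+S_x^2)\,dx\wedge d\theta.$$

The coefficient is the bracket in Eq. (6). Thus

$$\mathcal J_g(\chi)=-\frac1{2\pi}\int_{\Sigma\setminus\{\chi=0\}}d\big(G(F)\,dS\big). \tag{14}$$

This identity does not require finite Fock support.

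The function $\chi/h_0$ is a polynomial in $x$ whose leading coefficient is a nonzero multiple of $e^{-iM\theta}$. So the nodes lie in a compact set and, being isolated, are finite in number. Also $S_\theta\to-M$ uniformly as $|x|\to\infty$.

Apply Stokes' theorem on $|x|\le R$, with small discs around the nodes removed. In the limit, the end $x=R$ contributes $-2\pi MG(\|\chi\|_0^2)$ and the other end contributes zero. The $j$th disc contributes $-2\pi\operatorname{sgn}J(\xi_j)\,G(F(\xi_j))$. □

Theorem 3 requires four estimates.

**Lemma 1** (Continuity in a strong norm)**.** *For vectors with $\|\psi\|_6,\|\chi\|_6\lesssim1$, we have $|\mathcal J_g(\psi)-\mathcal J_g(\chi)|\lesssim\|\psi-\chi\|_6$.*

*Proof.* We have $\sup|F_\psi-F_\chi|\lesssim\|\psi-\chi\|_0$. The bracket in Eq. (6) is bounded in $L^1(\Sigma)$, and its first two terms are Lipschitz as maps into $L^1(\Sigma)$. It remains to treat the last term with the fixed weight $g(F_\psi)$.

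Fix $\theta$ and use primes for $x$-derivatives. Since $|\psi|=\sup_{|c|=1}\operatorname{Re}(c\psi)$, the distribution $|\psi|''+|\psi''|$ is a nonnegative measure. Its mass is $\int|\psi''|$, because $|\psi|'\to0$ at infinity. Thus $|\psi|'$ has total variation at most $2\int|\psi''|$, and likewise for $\chi$. By Eq. (12), the function $v=g(F_\psi)(|\psi|'+|\chi|')$ has total variation $\lesssim1$. Integration by parts gives

$$\Big|\int v\,(|\psi|-|\chi|)'\,dx\Big|\lesssim\sup|\psi-\chi|\lesssim\|\psi-\chi\|_6.\qquad\square$$

From now on $\psi,\tilde\psi\in\mathcal P_K$ are at distance $\delta$, where $\delta$ is small in terms of $K$.

**Lemma 2** (Closeness of the vectors)**.** *The phase of $\tilde\psi$ can be chosen so that $\|\psi-\tilde\psi\|_6\lesssim\delta^{9/10}$.*

*Proof.* Let $D=|\psi\rangle\langle\psi|-|\tilde\psi\rangle\langle\tilde\psi|$ and $\widehat D(v)=\operatorname{tr}(De^{i(v_1\hat q+v_2\hat p)})$. The Moyal identity says $2\pi\|D\|_{\rm HS}^2=\int|\widehat D|^2$.

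Along a ray, $\widehat D$ is a difference of characteristic functions of slices. Hence $|\widehat D(tu_\theta)|\le|t|\,\mathcal W_2(P_\psi^\theta,P^\theta_{\tilde\psi})$, and the disc $|v|\le T$ contributes $O(T^4\delta^2)$.

Up to sign, multiplying $\widehat D$ by a coordinate corresponds to commuting $D$ with $\hat p$ or $\hat q$. The 120-fold commutators have Hilbert–Schmidt norm $\lesssim1$, since $\|\hat q^j\psi\|_0+\|\hat p^j\psi\|_0\lesssim\|\psi\|_j$ for $j\le120$. The region $|v|>T$ therefore contributes $O(T^{-240})$.

Taking $T=\delta^{-1/122}$ gives $\|D\|_{\rm HS}\lesssim\delta^{120/122}$. Choose the phase so that $\langle\psi,\tilde\psi\rangle\ge0$. Then $\|\psi-\tilde\psi\|_0\le\|D\|_{\rm HS}$. Hölder's inequality $\|\cdot\|_6\le\|\cdot\|_0^{114/120}\|\cdot\|_{120}^{6/120}$ yields the exponent $114/122>9/10$. □

Fix this phase and put $\Delta=F_{\tilde\psi}-F_\psi$.

**Lemma 3** (Transport across a node)**.** *Let $\|\chi-\psi\|_6\lesssim\delta^{9/10}$, and let $\xi$ be a node of $\chi$ with Jacobian $J$. Then*

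$$|\Delta(\xi)|\lesssim\frac{\delta\,|J|^{1/2}}{\sqrt{\log(1/\delta)}}+\delta^{21/20}. \tag{15}$$

*Proof.* We use the identity (Bobkov & Ledoux, 2019)

$$\mathcal W_2^2(\mu,\nu)=2\iint_{x<x'}\big[(F_\mu(x)-F_\nu(x'))_++(F_\nu(x)-F_\mu(x'))_+\big]\,dx\,dx'. \tag{16}$$

It follows from the quantile formula by writing $(b-a)^2$ as twice the area of $\{a\le x<x'<b\}$.

By Lemma 2 and Eq. (13), $|\Delta|+|\nabla\Delta|\lesssim\delta^{9/10}$. So $\Delta$ varies by $O(\delta^{16/15})$ on the disc of radius $\delta^{1/6}$ about $\xi$. Put $a=|\Delta(\xi)|/2$. Either $a\lesssim\delta^{16/15}$, which gives Eq. (15), or $|\Delta|\ge a$ throughout the disc. Assume the latter.

Let $L:\mathbb R^2\to\mathbb C\cong\mathbb R^2$ be the derivative of $\chi$ at $\xi$, and define

$$n(v)^2=|Lv|^2+\delta^{1/5}|v|^2,\qquad\mathcal A=\{v:\delta^{1/5}\le|v|\le\delta^{1/6}\}.$$

On $\mathcal A$ we have $n(v)\ge\delta^{3/10}$ and $n(v)\ge|v|^2$. Taylor's theorem for $\chi$ then gives $|\psi|,|\tilde\psi|\lesssim n(v)$ at $\xi+v$.

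Moreover $a\lesssim\delta^{9/10}\le n(v)^3$, so $a/n(v)^2\lesssim n(v)$. Both wavefunctions are Lipschitz. Hence, for a constant $C_1\ge1$, both densities are at most $b=C_1n(v)^2$ on the segment of length $a/b$ that starts at $\xi+v$ and runs in the positive $x$-direction.

At $(x,\theta)=\xi+v$, the $x'$-integral in Eq. (16) is therefore at least $\int_0^{a/b}(a-bs)\,ds=a^2/(2b)$. Integrating over $\mathcal A$ in polar coordinates,

$$2\pi\delta^2\ \ge\ \frac{a^2}{C_1}\int_{\mathcal A}\frac{dv}{n(v)^2}=\frac{a^2}{C_1}\cdot\frac{2\pi\log(1/\delta)}{30\sqrt{\det(L^\top L+\delta^{1/5}I_2)}}.$$

Since $\|L\|\lesssim1$, the square root is $\lesssim|J|+\delta^{1/10}$. Eq. (15) follows. □

**Lemma 4** (Counting nodes)**.** *A vector with at most $m\ge1$ photons has at most $8m^2$ nondegenerate nodes. If $\|\chi\|_{120}\lesssim1$, then the nondegenerate nodes of $\chi$ satisfy $\sum_j|J(\xi_j)|^{1/2}\lesssim1$.*

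*Proof.* After division by $h_0$, the real and imaginary parts of the wavefunction are polynomials of degree at most $2m$ in $(x,\cos\theta,\sin\theta)$. Add the equation of the unit circle. Bézout's inequality bounds the number of nondegenerate solutions by the product of the degrees, which is at most $8m^2$.

For the second claim, fix $0<\lambda\le1$ and consider the nodes with $|J|\ge\lambda$. At each, the derivative $L$ satisfies $|Lv|\ge c\lambda|v|$. By the $C^2$ bound, $\|D\chi-L\|\le c\lambda/4$ on a disc of radius $\varrho=c'\lambda$ about the node. So $\chi$ is injective there, and the discs of radius $\varrho/3$ about these nodes are disjoint.

By Eq. (12), some $m\lesssim\lambda^{-2/57}$ satisfies

$$\|\chi-\Pi_m\chi\|_{C^1}\le\min(c\lambda\varrho/6,\ c\lambda/4).$$

On the smaller disc, the map $\xi\mapsto\xi-L^{-1}(\Pi_m\chi)(\xi)$ has Lipschitz constant at most $1/2$ and moves the centre by at most $\varrho/6$. It has a fixed point, which is a nondegenerate node of $\Pi_m\chi$.

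There are thus at most $8m^2\lesssim\lambda^{-4/57}$ nodes with $|J|\ge\lambda$. Since $|J|\lesssim1$ and $4/57<1/2$, summing over dyadic $\lambda$ proves the claim. □

**Proof of Theorem 3.** The functional $\mathcal J_g$ is bounded on $\mathcal P_K$, so we may assume $\delta$ is small. Put $M=\lceil\delta^{-1/50}\rceil$ and

$$\chi_\tau=(1-\tau)\Pi_M\psi+\tau\Pi_M\tilde\psi+e,\qquad0\le\tau\le1,$$

where $e$ has at most $M$ photons and $\|e\|_{120}\le\delta^2$.

We choose $e$ as follows. Let $U\subset\mathbb C^{M+1}$ be the set of vectors satisfying the hypotheses of Proposition 3. Changing $c_0$ adds a constant to $\chi/h_0$, so $U$ has full measure by Sard's theorem. By Fubini's theorem, for almost every $e$ the set $\{\tau:\chi_\tau\notin U\}$ is null. It is also semialgebraic, by the Tarski–Seidenberg theorem, and hence finite. Fix such an $e$.

By Eq. (12), $\chi_0$ and $\chi_1$ are within $O(\delta^{57/50})$ of $\psi$ and $\tilde\psi$ in $\|\cdot\|_6$. Lemmas 3 and 4 apply to every $\chi_\tau$. Since $F_\chi$ is quadratic in $\chi$,

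$$\partial_\tau F_{\chi_\tau}=F_{\chi_1}-F_{\chi_0}+(2\tau-1)F_{\chi_1-\chi_0}=\Delta+O(\delta^{57/50})$$

uniformly on $\Sigma$. Letting $x\to\infty$ gives $\partial_\tau\|\chi_\tau\|_0^2=O(\delta^{57/50})$.

Between the exceptional values of $\tau$, the nodes stay locally in a compact set and move smoothly, by the implicit function theorem. Their motion does not contribute to the derivative of Eq. (7), because $\nabla F_{\chi_\tau}=0$ at a node. Lemmas 3 and 4 give

$$\Big|\frac d{d\tau}\mathcal J_g(\chi_\tau)\Big|\lesssim M^2\delta^{57/50}+\sum_j|\Delta(\xi_j)|\lesssim\frac{\delta}{\sqrt{\log(1/\delta)}}+M^2\delta^{21/20}.$$

The last term is $O(\delta^{101/100})$. By Lemma 1, $\mathcal J_g(\chi_\tau)$ is continuous on $[0,1]$, so we may integrate across the exceptional values. The same lemma replaces $\chi_0,\chi_1$ by $\psi,\tilde\psi$ at a cost $O(\delta^{57/50})$. This proves Eq. (8). □

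## C PROOFS OF THE LENGTH STATEMENTS

**Proof of Theorem 1.** By Theorem 3, a chain in $\mathcal P_K$ from $\psi$ to $\tilde\psi$, with total length $\ell$ and steps at most $\varepsilon\le1/2$, satisfies

$$|\mathcal J_g(\psi)-\mathcal J_g(\tilde\psi)|\le C\ell/\sqrt{\log(1/\varepsilon)}. \tag{17}$$

A path of finite length supplies such chains with bounded $\ell$ and arbitrarily small $\varepsilon$. Every $\mathcal J_g$ is therefore constant along it.

*(a)* Apply Theorem 2 to the conserved quantity $\mathcal I=2+4\mathcal J_1$. Conversely, join two Gaussian pure states by a smooth path of means and pure-state covariances. This path is moment-bounded. The mean and standard deviation of each slice are Lipschitz in $t$, uniformly in $\theta$, so its length is finite.

*(b)* Let $\psi=Q(\hat a^\dagger)\omega$ with $\deg Q=r$. The function $\omega(x,\theta)$ is the exponential of a quadratic in $x$ with leading term $-A(\theta)x^2/2$, where $\operatorname{Re}A>0$. It has winding number zero around the cylinder, since it can be deformed to the vacuum through Gaussian states.

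The quotient $\psi/\omega$ is a polynomial in $x$ with leading coefficient proportional to $[e^{-i\theta}(1+A(\theta))]^r$. Hence the nodes lie in a compact set, and $\psi$ has winding number $-r$ on the circle $x=R$ for large $R$.

All node levels lie below some $s_0<1$. For $g\in C_c^\infty(s_0,1)$ with $\int g=1$, Eq. (14) and Stokes' theorem give $\mathcal J_g(\psi)=r$. One such $g$ works for both endpoints, so their ranks agree.

*(c)* In the notation of Appendix A, a cat satisfies

$$\psi/h_0\ \propto\ e^{-\alpha^2u^2/2}\cosh(\alpha uy-i\phi/2). \tag{18}$$

List the numbers $|\phi+\pi+2\pi k|/(2\alpha)$, $k\in\mathbb Z$, with multiplicity as $y_1\le y_2\le\cdots$. Then

$$y_1=\frac{\pi-|\phi|}{2\alpha},\qquad y_{j+2}=y_j+\frac\pi\alpha. \tag{19}$$

The nodes with $y>0$ consist of one node for each positive $y_j$, located at $u=i$ or $u=-i$. Each has charge $-1$, since $(y,\theta)\mapsto uy$ reverses orientation. Let $t_j$ be its level, and put $t_1=1/2$ if $y_1=0$.

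By the argument principle, the winding number on a node-free circle $y=R$ is $-\#\{j:y_j<R\}$. Choose $s_0<1$ above $\max_\theta F_\psi(0,\theta)$. For $g\in C_c^\infty(s_0,1)$, Eq. (14) and Stokes' theorem give

$$\mathcal J_g(\psi)=\sum_j\big(G(1)-G(t_j)\big)=\int g(s)\,\#\{j:t_j<s\}\,ds.$$

By Eq. (18), $1-t_j=c\int_0^\infty\gamma(y_j+s)\sin^2(\alpha s)\,ds$, with $c$ independent of $j$. So $t_j$ is nondecreasing, $1-t_j\asymp\gamma(y_j)y_j^{-3}$ as $j\to\infty$, and

$$\sqrt{-2\log(1-t_j)}=y_j+o(1).$$

Two cats with the same $\mathcal J_g$ for all $g$ have the same $t_j$ for large $j$. Their sequences $y_j$ then differ by $o(1)$. Eq. (19) forces them to have the same $\alpha$ and $|\phi|$. □

**Proof of Proposition 1.** Eq. (17) with $g=1$ gives Eq. (3).

For the upper bound, use the even cats $\psi_\beta$ of amplitude $\beta\in[0,\alpha]$, with $\psi_0$ the vacuum. They lie in a common $\mathcal P_K$. Constants now depend on $\alpha$. The density of $y$ is

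$$q_\beta(y)=\gamma(y)\,e^{-\beta^2\cos2\theta}\,|\cosh(\beta uy)|^2/\cosh\beta^2.$$

We have $|\partial_\beta q_\beta|\lesssim\gamma(y)e^{C|y|}$ and $\int\partial_\beta q_\beta\,dy=0$. Integrating over the nearer tail shows that the $\beta$-derivative of the distribution function obeys a bound of the same form.

For a step $0<d\le1/2$, replace each density $q$ by $(1-d^2)q+d^2\gamma$. By convexity of $\mathcal W_2^2$, this moves it by $O(d)$. For a measure $\mu$ with positive density $p$ on the line, the inequality of Peyre (2018) gives $\mathcal W_2^2(\mu,\nu)\le4\int(F_\mu-F_\nu)^2/p$. Applying it to the modified densities,

$$\mathrm{QSW}_2^2(\psi_\beta,\psi_{\beta+d})\lesssim d^2+d^2\int_\Sigma\frac{\gamma(y)e^{2C|y|}}{|\cosh(\beta uy)|^2+d^2}\,dy\,d\theta.$$

Put $z=\beta uy$. Outside the discs of radius $1/2$ about the points $z_k=i\pi(k+\frac12)$, the function $|\cosh z|$ is bounded below, and the integral is $O(1)$.

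Inside the $k$th disc, $|\cosh z|\gtrsim|z-z_k|$. For each sign of $y$ we have $dy\,d\theta=|y|\,|z|^{-2}dA(z)$, and $|y|\gamma(y)e^{2C|y|}$ is bounded. That disc therefore contributes $O(|z_k|^{-2}\log(1/d))$. Summing over $k$,

$$\mathrm{QSW}_2(\psi_\beta,\psi_{\beta+d})\lesssim d\sqrt{\log(1/d)}$$

uniformly in $\beta$. Take $d=\alpha/n$ with $n=\lceil C'\varepsilon^{-2}\rceil$ and $C'$ large. Each step is at most $\varepsilon$, and the total length is $O(\sqrt{\log(1/\varepsilon)})$. □

**Proof of Proposition 2.** At transmissivity $\cos^2s$, the quadrature has the law of $X_\theta\cos s+Z\sin s$. Here $X_\theta$ has the original quadrature law, and $Z\sim\mathcal N(0,1/2)$ is independent of it. Use the same pair $(X_\theta,Z)$ to couple the slices at $s$ and $s'$. The phase average of $\mathbb EX_\theta^2$ is $\bar n+1/2$, so

$$\mathrm{QSW}_2^2(\rho_s,\rho_{s'})\le(\bar n+\tfrac12)(\cos s-\cos s')^2+\tfrac12(\sin s-\sin s')^2\le(\bar n+\tfrac12)|s-s'|^2.$$

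The path reaches the vacuum at $s=\pi/2$. □
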